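# The Price of Local Updates in Online Learning with Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with distributed features, the agents agree on one inner product per sample, and each agent then updates its own parameters. This design rests on the assumption that the regularizer is additive over agents. We ask how much regret it costs when features and comparators are measured in general norms. For $N$ agents and every horizon $T\ge\log N$, we prove that the worst-case ratio between the best local regret and the best centralized regret is $\Theta((\log N)^\theta)$. The exponent is $1/2$ for arbitrary sign-invariant norms, $1/3$ if the feature norm is permutation invariant, $1/4$ if both norms are, and $1/6$ if they are also dual to each other. One deterministic algorithm attains the last three bounds. The lower bounds hold for all local rules, including adaptive and randomized ones.

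## 1. Introduction

When the features of a sample are spread over a network, a linear model can be trained without exchanging features or parameters. The agents compute the inner product by consensus, evaluate the slope of the loss, and update their blocks separately. Ying, Yuan, and Sayed [1] developed this approach for batch learning. An, He, Hu, and Liu [2] carried it over to data streams in their distributed feature online gradient (DFOG) algorithm.

The updates separate because the regularizer is taken to be additive, $r(\omega)=\sum_i r(\omega_i)$ [2, equation (4)]. In Euclidean geometry this costs nothing. In other geometries mirror descent is still nearly minimax optimal [3, 4], but its regularizer may couple all agents. It is therefore natural to ask whether separate updates, designed as well as possible, can match a centralized learner.

Earlier work gives partial answers. Levy and Duchi [5] showed that diagonally scaled gradient methods are minimax optimal when the comparator set and the gradient ball are sign invariant and quadratically convex. They also showed that methods with linear updates can otherwise lose polynomial factors. Coordinatewise parameter-free methods [6–8] have regret $\sum_i|u_i|(\sum_t|x_{t,i}|^2)^{1/2}$ against a comparator $u$, up to logarithmic factors, which bounds the ratio in question by a power of $\log(NT)$. Fixed separable regularizers are known not to be optimal at all horizons on certain $\ell_p$ balls [9]. To our knowledge, the published literature does not determine the loss for arbitrary separate updates.

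Our contributions are the following.

1. We give a local algorithm whose regret is within a factor $O((\log N)^{1/3})$ of the centralized minimax regret whenever the feature norm is symmetric. The factor improves to $O((\log N)^{1/4})$ for symmetric comparator norms and to $O((\log N)^{1/6})$ for dual norms.
2. We give a lower bound method that applies to every local rule. It produces streams that are biased as a whole but look like pure noise to each agent.
3. We show that all three exponents are sharp, and that the sharp exponent without symmetry is $1/2$. The upper bound in this last case is routine given the techniques of [6–8].

Several tools are borrowed. Our base learner combines the direction–magnitude reduction of [7], multiplicative betting [10], and a mixture of learning rates [11]. As in [8], it reads the current features before predicting. Analyzing symmetric norms through level sets and flat vectors is standard; see, for example, [12].

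Section 2 states the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 constructs the worst cases, and Section 6 concludes. The upper bounds are proved in the Appendix.

*Notation and terminology.* We take $N\ge16$ and write $\Lambda=\log N$. The Euclidean norm is $|\cdot|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A norm on $\mathbb R^N$ is *absolute* if it is invariant under sign changes, which makes it monotone in the absolute values of the entries. It is *symmetric* if it is also invariant under permutations. For $x\in\mathbb R^N$, we put $x^{[H]}=(x_{16^H},x_{2\cdot16^H},\dots)$, padded with zeros.

## 2. Problem Formulation

At time $t\le T$, agent $i$ observes $x_{t,i}\in\mathbb R^{d_i}$ and chooses $\omega_{t,i}\in\mathbb R^{d_i}$. The network computes $z_t=\sum_i\langle\omega_{t,i},x_{t,i}\rangle$. Every agent then receives the label $y_t$ and a slope $q_t\in\partial_zQ(z_t;y_t)$. Norms on $\mathbb R^N$ are applied to a block vector $x$ through $(|x_1|,\dots,|x_N|)$.

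**Assumption 1.** $X$ and $Y$ are absolute norms. The features satisfy $\|x_t\|_X\le1$. The comparator set $\mathcal U$ is the unit ball of the dual of $Y$, so that $\max_{u\in\mathcal U}\langle u,x\rangle=\|x\|_Y$.

**Assumption 2.** The loss $Q(\cdot\,;y)$ is convex and 1-Lipschitz.

The regret is
$$\mathrm{Reg}^T=\sum_{t=1}^TQ(z_t;y_t)-\min_{u\in\mathcal U}\sum_{t=1}^TQ(\langle u,x_t\rangle;y_t).$$
Regularization is regarded as part of the algorithm, and $\omega_t$ need not lie in $\mathcal U$.

A rule is *local* if $\omega_{t,i}$ is a function of $(x_{s,i})_{s\le t}$, $(y_s,q_s)_{s<t}$, and a shared random seed. It may depend on $i,X,Y,T$. Local rules include unconstrained mirror descent with any additive regularizer, blockwise AdaGrad, and coordinatewise coin betting. A *centralized* rule may also use the features of the other agents.

Let $R_{\rm loc}$ and $R$ be the minimax expected regrets of local and centralized rules, over all losses and streams satisfying the assumptions. We study the largest value of $R_{\rm loc}/R$ in each class of Table 1.

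**Table 1: Four classes of geometries.**

| Class | Condition | Exponent $\theta$ |
|---|---|---|
| I | none | $1/2$ |
| II | $X$ symmetric | $1/3$ |
| III | $X$ and $Y$ symmetric | $1/4$ |
| IV | $X=Y$ symmetric | $1/6$ |

Rescaling the coordinates and $\mathcal U$ does not change the ratio. In the upper bounds we may therefore assume, within each class, that $\|e_i\|_X=1$ for all $i$ and $\max_i\|e_i\|_Y=1$. Then $|x_{t,i}|\le1$ and $|u_i|\le1$. We write $\mathcal U_+=\{(|u_1|,\dots,|u_N|):u\in\mathcal U\}$.

*Remark 1.* As in DFOG, a local rule uses $z_t$ only through the slope. Agents that exchange further statistics, or decode messages hidden in $z_t$, fall outside this model. Our lower bounds use $Q(z;y)=-yz$, which satisfies the loss assumption of [2].

## 3. A Local Algorithm with Regret Budgets

Each agent runs several copies of a base learner $\mathcal B(s,\varepsilon)$. A copy is designed for inputs with $\sum|x|^2\le s^2$, and its *budget* $\varepsilon$ bounds its regret against zero.

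The learner stores a direction $v$, initially $0$. For $1\le k\le K=\lceil\sqrt{\log(e+s/\varepsilon)}\rceil$, it has a rate $\eta_k=k/s$ and a wealth $W_k$, initially $\varepsilon2^{-k}$. On input $x$, it sets
$$c_k=\min\{\eta_kW_k,1\}\cdot\mathbf 1[\eta_k|x|\le1/2]$$
and outputs $(\sum_kc_k)v$. Given the slope $q$, it adds $-c_kq\langle v,x\rangle$ to $W_k$. It then replaces $v$ by the projection of $v-qx/s$ onto the unit ball.

A larger budget gives less regret against nonzero comparators, but budgets add up over the network. The key observation is that an agent with a large feature knows that few other agents have one, so it can afford a large budget.

Let $X$ be symmetric. Put $f(n)=1/\|e_1+\dots+e_n\|_X$ for $n\le N$ and $f(n)=0$ for $n>N$. We also regard $f$ as a vector in $\mathbb R^N$. Define
$$J=\lceil2\log_2N\rceil,\qquad \alpha_\ell=2^{-\ell},\qquad k_\ell=\max\{k:f(k)\ge\alpha_\ell/2\},\qquad s_j=2^{j-J}\sqrt T.$$
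An input $x$ has *level* $\ell<J$ if $\alpha_\ell/2<|x|\le\alpha_\ell$, and level $J$ if $|x|\le\alpha_J$. In any round, at most $k_\ell$ agents have level $\ell<J$.

Let $\mathcal I$ consist of $\{J\}$ and all intervals of $\{0,\dots,J-1\}$. Fix a prior $\bar u\in\mathcal U_+$, specified after Lemma 3. For $I\in\mathcal I$ and $1\le j\le J$, set
$$\varepsilon_{i,I,0}=\frac R{J^3N},\qquad \varepsilon_{i,I,j}=\frac1{J^3}\Big(\frac R{m_{I,j}}+\bar u_is_j\Big),\qquad m_{I,j}=\sum_{\ell\in I}Tk_\ell\min\Big\{1,\frac{4J\alpha_\ell^2}{s_j^2}\Big\}.\tag{1}$$
There are at most $J^3$ pairs $(I,j)$.

**Algorithm 1 (agent $i$).** Initialize $V_I=0$ for all $I\in\mathcal I$. At time $t$:

1. For every $I$ containing the level of $x_{t,i}$, add $|x_{t,i}|^2$ to $V_I$ and find the least $j\ge0$ with $V_I\le s_j^2$.
2. Give $x_{t,i}$ to each of these learners $(I,j)$. A learner used for the first time is started as $\mathcal B(s_j,\varepsilon_{i,I,j})$.
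3. Let $\omega_{t,i}$ be the sum of their outputs.
4. Obtain $q_t$ and update these learners.

The inputs of learner $(I,j)$ satisfy $\sum|x|^2\le s_j^2$. For $I=\{J\}$, only $j=0$ occurs.

## 4. Algorithm Analysis

### 4.1. Regret Analysis

Throughout, $T\ge\Lambda$. We begin with the base learner.

**Lemma 1.** *If $\sum_t|x_t|^2\le s^2$, $|q_t|\le1$, and $|u|\le1$, the outputs $\omega_t$ of $\mathcal B(s,\varepsilon)$ satisfy*
$$\sum_tq_t\langle x_t,\omega_t-u\rangle\le\varepsilon+7|u|s\sqrt{\log(e+|u|s/\varepsilon)}.$$

The next two lemmas extract geometric information from the centralized value $R$. For a given stream, let $\sigma_i^2=\sum_t|x_{t,i}|^2$. Let $\sigma_{i,I}^2$ be the same sum restricted to inputs with level in $I$.

**Lemma 2.**

*(a) Every admissible stream has $\|\sigma\|_Y\le2R$. In particular, $\sqrt T\le2R$.*

*(b) Let $X$ be symmetric, and let $b_i$ be the $i$th largest entry of $b\in\mathcal U_+$. If $Tk_\ell<i$, then $b_i\alpha_\ell Tk_\ell\le4R$. Otherwise, $b_i\alpha_\ell\sqrt{iT\min\{k_\ell,i\}}\le6R$.*

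*(c) Let $Y$ be symmetric, and let $x^1,\dots,x^w$ be nonnegative nonincreasing vectors in the unit ball of $X$. Let $a$ be their entrywise root mean square. For integers $H\ge1$ with $wH\le T$, we have $\|a^{[H]}\|_Y\le5R/\sqrt{TH}$.*

**Lemma 3.** *Let $X$ be symmetric, and let $n,H\ge1$ be integers with $16^Hn\le N$. There is $\bar u^{n,H}\in\mathcal U_+$ with the following property. If $b\in\mathcal U_+$, $|S|\le n$, and $b_i\ge8\cdot16^H\bar u_i^{n,H}$ for all $i\in S$, then*
$$f(16^Hn)\sum_{i\in S}b_i\le10R/\sqrt{TH}.$$

We let $\bar u$ be the average of the vectors $\bar u^{n,H}$ with $n\in\{1,16,16^2,\dots\}$. There are at most $J^2$ of them.

**Lemma 4.** *Let $u$ be the best comparator, put $b_i=|u_i|$, and number the agents so that $b_1\ge\dots\ge b_N$. Put $k_I=\max_{\ell\in I}k_\ell$ and $\rho_{i,I}=\min\{k_I/i,\ b_i/\bar u_i\}$, where division by zero gives $\infty$. For any partitions $\mathcal P_i$ of $\{0,\dots,J-1\}$ into intervals, Algorithm 1 satisfies*
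$$\mathrm{Reg}^T\lesssim R+\sum_ib_i\sum_{I\in\mathcal P_i}\sigma_{i,I}\sqrt{\log J+\log_+\rho_{i,I}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T\ge\log N$. In each class of Table 1, for all block dimensions,*
$$R_{\rm loc}\lesssim(\log N)^\theta R.$$
*In classes II–IV, Algorithm 1 attains this bound on every stream.*

**Theorem 2.** *For every $N\ge16$, each class of Table 1 contains a pair $(X,Y)$ such that, with one feature per agent,*
$$R_{\rm loc}\gtrsim(\log N)^\theta R\qquad\text{for all }T\ge\log N.$$

Lemmas 1–4 and Theorem 1 are proved in the Appendix. Theorem 2 is proved in Section 5.

*Remark 2.* Exact consensus is unnecessary if $Q'$ is $\beta$-Lipschitz. The proof for Algorithm 1 bounds the linearized regret even when agents use different slopes in $[-1,1]$. Its iterates satisfy $|\omega_{t,i}|\le B$ with $B\lesssim J^2\sqrt{\log(NT)}$. Suppose the entries of the $M$-step consensus matrix are within $\delta_M$ of $1/N$. Each estimate of $z_t$ then errs by at most $N^2B\delta_M$, which adds at most $\beta TN^3B(B+1)\delta_M$ to the bound. When $\delta_M$ decays geometrically, logarithmically many steps make this at most 1.

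### 4.2. Complexity Analysis

*4.2.1. Time Complexity.* Agent $i$ uses $O(J^2(d_i+\sqrt{\log(NT)}))$ operations per sample. The quantities $R$ and $\bar u$ are fixed offline, and we make no claim about the cost of computing them. In classes III and IV, the proof also works with $\bar u=0$.

*4.2.2. Space Complexity.* Only one learner per interval is live, so the working memory obeys the same bound.

*4.2.3. Communication Complexity.* As in DFOG, the agents run one scalar consensus per sample.

## 5. Worst-Case Examples

This section proves Theorem 2. Since $R_{\rm loc}\ge R$, we may assume that $N$ is large.

We use a standard estimate. A Rademacher sum of variance $V$ has fourth moment at most $3V^2$. Its mean absolute value is therefore at least $\sqrt{V/3}$. By the Paley–Zygmund inequality, the sum is at least $\sqrt V/2$ with probability at least $3/32$. Hence, if $Z$ is a sum of $H$ independent Rademacher sums, each of variance at least $V/(2H)$, then
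$$\Pr\big[Z\ge\sqrt{VH/8}\,\big]\ge16^{-H}.\tag{2}$$

### 5.1. Hiding a Signal behind a Decoy

**Lemma 5.** *Let $a$ (the signal) and $a'$ (the decoy) be finitely supported random vectors in $\mathbb R^N_+$ such that*
$$\Pr[a_i'=\alpha]\ge16^H\Pr[a_i=\alpha]\qquad\text{for all }i\text{ and }\alpha>0.$$
*Suppose the agents are divided into $G$ groups, and the restrictions of $a$ and $a'$ to each group always have $X$-norm at most 1. If $GH\le T$, then*
$$R_{\rm loc}\ge\sqrt{TH/(32G)}\ \mathbb E\|a\|_Y.$$

*Proof.* Give each group its own phase of $H\lfloor T/(GH)\rfloor$ rounds. Let $\mu$ be the uniform law on sign sequences of this length. Let $E$ be the event that the signs sum to at least $\sqrt{TH/(8G)}$. By (2), $\mu(E)\ge16^{-H}$.

Toss a fair coin. On heads, set $\tilde a=a$ and draw each agent's sign sequence $(\xi_{t,i})_t$ from $\mu(\cdot\mid E)$. On tails, set $\tilde a=a'$, and for an agent with $a_i'=\alpha>0$ draw the sequence from
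$$\mu+\frac{\Pr[a_i=\alpha]}{\Pr[a_i'=\alpha]}\big(\mu-\mu(\cdot\mid E)\big).$$
This is a probability law because $\mu(\cdot\mid E)\le16^H\mu$. Averaging over the coin shows that, given only $\tilde a_i=\alpha>0$, the sequence of agent $i$ has law exactly $\mu$.

Put $g_{t,i}=\tilde a_i\xi_{t,i}$ during the phase of agent $i$, and $g_{t,i}=0$ otherwise. Take independent uniform signs $y_t$, features $x_t=y_tg_t$, and loss $Q=-yz$. Then $q_t=-y_t$, and the loss in round $t$ is $-\sum_i\omega_{t,i}g_{t,i}$.

In its phase, agent $i$ chooses $\omega_{t,i}$ as a function of $\tilde a_i$, its earlier signs, the earlier labels, the product $y_t\xi_{t,i}$, and the seed. Given these, $g_{t,i}$ has mean zero. The expected regret is thus $\mathbb E\|\sum_tg_t\|_Y$. On heads, this norm is at least $\sqrt{TH/(8G)}\,\|a\|_Y$. ∎

Centralized upper bounds will come from the usual potential argument.

**Lemma 6.** *Let $\Psi$ be convex, with $\Psi(0)=0$ and $\Psi\ge\|\cdot\|^2$ for some norm. Suppose that $\Psi(x+h_t)+\Psi(x-h_t)-2\Psi(x)\le\beta$ for all $x$ and $t$. Then one can choose $\omega_t$ from $h_1,\dots,h_{t-1}$ so that $\|\sum_th_t\|-\sum_t\langle\omega_t,h_t\rangle\le\sqrt{\beta T}$.*

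*Proof.* Take $\omega_t=\eta\nabla\Psi(\sum_{s<t}h_s)$, using any subgradient. The hypothesis and convexity give $\Psi(x+h_t)-\Psi(x)\le\langle\nabla\Psi(x),h_t\rangle+\beta$. With $S=\|\sum_th_t\|$, the left side is therefore at most $S-\eta S^2+\eta\beta T\le1/(4\eta)+\eta\beta T$. Choose $\eta=1/(2\sqrt{\beta T})$. ∎

With $h_t=-q_tx_t$ and the norm $Y$, this bounds $R$. We will also use the inequality [13]
$$\|x+h\|_p^2+\|x-h\|_p^2-2\|x\|_p^2\le2(p-1)\|h\|_p^2\qquad(p\ge2).\tag{3}$$

### 5.2. Class I

Let $H=\lfloor\frac13\log_{16}N\rfloor$ and $k=16^H$. Arrange $k^3$ agents in an array with $k$ rows and $k^2$ columns. Treat each remaining agent as a separate row outside the array. Put $\|x\|_X^2=\|x\|_Y^2=\sum_{\rm rows}\|x_{\rm row}\|_4^2$. By (3) and Lemma 6, $R\le\sqrt{6T}$.

Let $a$ equal $k^{-1/2}$ on a uniformly random column of the array, and let $a'$ equal $k^{-1/2}$ on a uniformly random row. Both have norm 1. They cover a given agent of the array with probabilities $k^{-2}$ and $k^{-1}$, respectively. Lemma 5 gives $R_{\rm loc}\ge\sqrt{TH/32}\gtrsim\sqrt\Lambda\,R$.

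### 5.3. A Family of Symmetric Norms

Let $p$ be a large power of 4. Take $w=\sqrt p$ for class II, $w=p$ for class III, and $w=p^2$ for class IV. For $1\le j\le w$, put $n_j=4^{pj}$ and $\gamma_j=p^{-j}$. Choose the largest $p$ with $2^{p+1}n_w\le N$. Then $pw\asymp\Lambda$, so $\sqrt p\asymp\Lambda^\theta$ in each class. It suffices to show that $R_{\rm loc}/R\gtrsim\sqrt p$.

Consider the quadratic $K$-functional
$$\Theta_{n,\kappa}(x)=\min_{x=x'+x''}\big(n^{-1}\|x'\|_2^2+\kappa n^{-2/p}\|x''\|_p^2\big).$$
It is the square of a symmetric norm. By Hölder's inequality, the mean square of any $n$ entries of $x$ is at most $2\Theta_{n,1}(x)$. Adding and subtracting optimal decompositions of $x$ and $h$, and applying (3), gives
$$\Theta_{n,1}(x+h)+\Theta_{n,1}(x-h)-2\Theta_{n,1}(x)\le2\Theta_{n,p}(h).\tag{4}$$

Define the symmetric norms
$$\varphi_j=\gamma_j^{-1}\Theta_{n_j,1}^{1/2},\qquad\psi_j=\gamma_j^{-1}\Theta_{n_j,p}^{1/2},\qquad A_j(x)=\gamma_j^{-1}\cdot(\text{mean of the }n_j\text{ largest }|x_i|).$$
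They satisfy $A_j^2\le2\varphi_j^2$ and $\varphi_j\le\psi_j\le\sqrt p\,\varphi_j$.

For $G\in\{1,p\}$, a *$G$-signal* is a vector with $n_l/G$ entries equal to $\gamma_l$ for every $l\le w$, and zeros elsewhere. Separating the entries with $l\le j$ from those with $l>j$ gives
$$\psi_j^2\le\frac1G\sum_{l\le j}\Big(\frac{p^2}{4^p}\Big)^{j-l}+p\Big(\sum_{l>j}\Big(\frac4p\Big)^{l-j}\Big)^2\lesssim\frac1G,\qquad A_j\le\frac1G\sum_{l\le j}\Big(\frac p{4^p}\Big)^{j-l}+\frac1p\lesssim\frac1G.\tag{5}$$

A *decoy of type $l$* has at most $2^pn_l$ nonzero entries, all equal to $\gamma_l$. For $j\le l$, taking $x'=0$ gives $\varphi_j^2\le4(4/p)^{2(l-j)}$. For $j>l$, taking $x''=0$ gives $\psi_j^2\le2^p(p^2/4^p)^{j-l}$. Thus, for large $p$, such a decoy has
$$\varphi_l\le2,\qquad\psi_l\le2\sqrt p,\qquad\sum_{j\ne l}\psi_j^2\le1.\tag{6}$$

In the examples below, the probability ratio in Lemma 5 is $2^p/w$, so we take $H=p/8$. We have $GH\le pw\le\Lambda\le T$. The $X$-norms will be $O(1)$, which suffices after scaling $a$ and $a'$ by a constant.

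### 5.4. Class II

Choose disjoint sets $B_{c,j}$ of $n_j$ agents, for $c\le2^p$ and $j\le w$. Let $r_{c,j}(x)$ be $\gamma_j^{-1}$ times the root mean square of $x$ on $B_{c,j}$. Put
$$\|x\|_X=\frac1w\sum_j\psi_j(x)+\max_j\varphi_j(x),\qquad\|x\|_Y=\max_c\frac1w\sum_jr_{c,j}(x)+\delta|x|.$$
The last term only serves to make $Y$ a norm. We take $\delta>0$ so small that $\delta|x|\le\|x\|_X$ for all $x$.

For the signal, pick $c$ uniformly and put $\gamma_j$ on $B_{c,j}$ for every $j$. For the decoy, pick $j$ uniformly and put $\gamma_j$ on $B_{c,j}$ for every $c$. Both have $X$-norm $O(1)$ by (5) and (6), and $\|a\|_Y\ge1$. Lemma 5 with $G=1$ gives $R_{\rm loc}\gtrsim\sqrt{pT}$.

It remains to show that $R\lesssim\sqrt T$. Recall that projected gradient descent on a Euclidean ball of radius $\varrho$ has regret at most $\varrho s$ when the squared gradient norms sum to at most $s^2$ [14]. Let $h_t=-q_tx_t$. On each $B_{c,j}$, run this method with radius $1/(w\gamma_j\sqrt{n_j})$, obtaining iterates $v_{t,c,j}$. Since $r_{c,j}(h_t)\le\sqrt2\varphi_j(h_t)\le\sqrt2$, each run has regret at most $\sqrt{2T}/w$. With $\Gamma_{t,c}=\sum_j\langle v_{t,c,j},h_t\rangle$, it follows that
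$$\max_c\frac1w\sum_jr_{c,j}\Big(\sum_th_t\Big)\le\Big\|\sum_t\Gamma_t\Big\|_\infty+\sqrt{2T}.$$

Applying Hölder's inequality within each $B_{c,j}$ to an optimal decomposition of $h$ gives $\Theta_{1,p}((r_{c,j}(h))_c)\le\psi_j(h)^2$. Since $|\Gamma_{t,c}|\le w^{-1}\sum_jr_{c,j}(h_t)$, the triangle inequality gives $\Theta_{1,p}(\Gamma_t)\le1$. By (4), Lemma 6 applies to $\Psi=2\Theta_{1,1}$ with $\beta=4$. It yields weights $\pi_t$ with
$$\sum_t\langle\pi_t,\Gamma_t\rangle\ge\Big\|\sum_t\Gamma_t\Big\|_\infty-2\sqrt T.$$
Play $\pi_{t,c}v_{t,c,j}$ on $B_{c,j}$, and add a run of gradient descent of radius $\delta$ on all coordinates. The total regret is at most $5\sqrt T$.

### 5.5. Classes III and IV

For class III, put
$$\|x\|_X^2=\frac1p\sum_j\psi_j(x)^2,\qquad\|x\|_Y^2=\sum_jA_j(x)^2.$$
For class IV, let $\|x\|_X^2=\|x\|_Y^2$ be the sum of these two expressions. In both cases, $\Psi=3\sum_j\varphi_j^2$ dominates $\|\cdot\|_Y^2$. By (4), its second difference in direction $h$ is at most $6p\|h\|_X^2$. Hence $R\le\sqrt{6pT}$.

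Take $G=w/p$ groups of $2^pn_w/G$ agents each, and give all other agents zero features. The vector $a$ places a uniformly permuted $G$-signal in each group. The vector $a'$ picks $l$ uniformly and places $2^pn_l/G$ entries $\gamma_l$ uniformly at random in each group. By (5) and (6), all restrictions to a group have $X$-norm $O(1)$.

Altogether $a$ has $n_j$ entries equal to $\gamma_j$. Thus $A_j(a)\ge1$ for all $j$, and $\|a\|_Y\ge\sqrt w$. Lemma 5 gives
$$R_{\rm loc}\gtrsim\sqrt{Tpw/G}=p\sqrt T\gtrsim\sqrt p\,R.$$
This completes the proof of Theorem 2. ∎

## 6. Conclusions

Updating the blocks of a feature-distributed model separately can cost an unbounded factor in regret, but at most $O(\sqrt{\log N})$ for absolute norms. Successive symmetry assumptions lower the sharp exponent to $1/3$, $1/4$, and $1/6$. We have not determined the ratio for each individual pair of norms, or for rules that must choose $\omega_{t,i}$ before seeing $x_{t,i}$. Theorem 2 does apply to such rules, since the centralized algorithms of Section 5 never look at the current features.

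## Appendix

**Proof of Lemma 1.** Put $b=|u|$ and $h_t=-q_t\langle v_t,x_t\rangle$. No wealth loses more than half its value in a round, so all wealths stay positive. Hence $\sum_tq_t\langle x_t,\omega_t\rangle\le\varepsilon-W_k^{\rm end}$ for every $k$, which settles the case $b=0$. For $b>0$, the gradient descent bound for $v_t$ against $u/b$ shows that the regret is at most
$$\varepsilon+bs+b\sum_th_t-W_k^{\rm end}.$$

Fix $k$ and write $\eta=\eta_k$. Let $F(W)=\eta^{-1}\log(\eta W)$ for $W\le1/\eta$, and $F(W)=W-1/\eta$ otherwise. We claim that $F(W_k)$ increases by at least $h_t-2\eta|x_t|^2$ in round $t$. If $c_k=0$, this quantity is negative. Otherwise the claim follows from Taylor's formula, because $c_kF'(W_k)=1$, $c_k\le\eta W_k$, and $|F''|\le4/(\eta W_k^2)$ almost everywhere on $[W_k/2,\infty)$.

For all $W>0$, we have $F(W)\ge\eta^{-1}\log(\eta W)$ and $bF(W)-W\le(b/\eta)\log b$. Therefore
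$$b\sum_th_t-W_k^{\rm end}\le bs\Big(\frac1k\log\frac{2^kbs}{k\varepsilon}+2k\Big).$$
Put $\lambda=\sqrt{\log(e+bs/\varepsilon)}\ge1$ and take $k=\lceil\lambda\rceil\le K$. The right side is then at most $6bs\lambda$. ∎

**Proof of Lemma 2.** Let $g_t$ be independent, symmetrically distributed, finitely supported vectors in the unit ball of $X$, placed on one coordinate per agent. Use them as features, with independent uniform labels and $Q=-yz$. Every rule has expected loss zero, so
$$R\ge\mathbb E\Big\|\sum_tg_t\Big\|_Y.\tag{7}$$

(a) Give the numbers $|x_{t,i}|$ independent signs. Then (7) and Jensen's inequality give $R\ge\|\sigma\|_Y/\sqrt3$. For the last assertion, take $x_t=e_i$ with $\|e_i\|_Y=1$.

(b) Cycle through the $i$ agents with the largest entries of $b$, giving features of size $\alpha_\ell/2$ to $\min\{k_\ell,i\}$ of them per round. If $Tk_\ell<i$, then $Tk_\ell$ agents are served once. Otherwise each is served at least $T\min\{k_\ell,i\}/(2i)$ times. Both claims follow from $\langle b,\sigma\rangle\le2R$.

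(c) Use $H$ periods, each containing $\lfloor T/(wH)\rfloor$ copies of each of the $w$ vectors, and give all entries independent signs. Coordinate $i$ has variance at least $Ta_i^2/(2H)$ per period. Divide the coordinates into consecutive sets of size $16^H$. By (2) and independence, the largest absolute sum in the $n$th full set has mean at least
$$(1-1/e)\,a_{16^Hn}\sqrt{TH/8}\ge a_{16^Hn}\sqrt{TH}/5.\tag{8}$$
Now apply (7), the symmetry of $Y$, and Jensen's inequality. ∎

**Proof of Lemma 3.** Let $\rho=16^H$. For $c=1,\dots,2\rho$ in turn, choose $b^c\in\mathcal U_+$ and a set $S^c$ of size at most $n$ to maximize $m_c=\sum_{i\in S^c}b_i^c$, subject to
$$b_i^c\ge4\sum_{c'<c}b_i^{c'}\qquad(i\in S^c).$$
The constraints only tighten, so $m_c$ is nonincreasing. Let $\bar u^{n,H}$ be the average of the $b^c$. Any pair $(b,S)$ as in the statement is feasible at the last step. It therefore suffices to bound $m_{2\rho}$, which we may assume is positive.

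The sets $Z^c=S^c\setminus\bigcup_{c'>c}S^{c'}$ are disjoint, and
$$\sum_c\frac1{m_c}\sum_{i\in S^c\setminus Z^c}b_i^c\le\sum_{c'}\frac1{m_{c'}}\sum_{i\in Z^{c'}}\sum_{c<c'}b_i^c\le\frac{2\rho}4.$$
So at least $\rho$ indices $c$ satisfy $\sum_{i\in Z^c}b_i^c\ge m_c/2\ge m_{2\rho}/2$.

Summing over $\rho$ such indices, put $g_t=f(\rho n)\sum_c\xi_{t,c}\mathbf 1_{Z^c}$ for $t\le H\lfloor T/H\rfloor$, with independent signs $\xi_{t,c}$. These vectors lie in the unit ball of $X$, and
$$\Big\|\sum_tg_t\Big\|_Y\ge\tfrac12f(\rho n)\,m_{2\rho}\max_c\Big|\sum_t\xi_{t,c}\Big|.$$
As in (8), the maximum has mean at least $\sqrt{TH}/5$. The lemma follows from (7). ∎

**Proof of Lemma 4.** By convexity, $\mathrm{Reg}^T\le\sum_{i,t}q_t\langle x_{t,i},\omega_{t,i}-u_i\rangle$. At agent $i$, apply Lemma 1 with comparator $u_i$ to the learners with $I\in\mathcal P_i$ or $I=\{J\}$, and with comparator $0$ to all others. Exactly one learner per round is compared with $u_i$, so the sum of these bounds dominates the regret.

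*Budgets.* Suppose agent $i$ starts learner $(I,j)$ with $j\ge1$. Then $\sigma_{i,I}>s_j/2$, so for some $\ell\in I$ it has at least $\max\{1,s_j^2/(4J\alpha_\ell^2)\}$ inputs of level $\ell$. The whole network has at most $Tk_\ell$ such inputs. Hence at most $m_{I,j}$ agents start this learner. By (1), the budgets of all started learners sum to at most $2R+2\langle\bar u,\sigma\rangle\le6R$.

*Learners with $j=0$.* Since $s_0\le2R/N^2$, the second term of Lemma 1 is $O(R/N^2)$ for each of them. At most $N(J+1)$ have a nonzero comparator, so they contribute $O(R)$.

*Learners with $j\ge1$.* Write $s=s_j$, assume $b_i>0$, and consider the term of $b_ism_{I,j}/R$ with index $\ell$. If $Tk_\ell<i$, Lemma 2(b) and $\min\{1,x^2\}\le x$ bound it by $8\sqrt J$. Otherwise Lemma 2(b) bounds it by
$$\frac{4Jb_iTk_\ell\alpha_\ell^2}{sR}\le144J\max\{1,k_\ell/i\}\frac R{ib_is}.$$
We also have $b_is/\varepsilon_{i,I,j}\le J^3b_i/\bar u_i$. Together these estimates give
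$$\frac{b_is}{\varepsilon_{i,I,j}}\le144J^8\max\{1,\rho_{i,I}\}\max\Big\{1,\frac R{J^3ib_is}\Big\}.$$
Since $\sqrt{\log_+x}\le x$, the second term of Lemma 1 is at most a constant times
$$b_is_j\sqrt{\log J+\log_+\rho_{i,I}}+\frac R{J^3i}.$$
For fixed $i$ and $I$, the scales $s_j$ of the started learners with $j\ge1$ sum to at most $4\sigma_{i,I}$. The last term occurs at most $J^2$ times per agent, so its total is at most $R(1+\Lambda)/J\le R$. ∎

**Proof of Theorem 1.** For class I, run Algorithm 1 with a single interval containing all levels and with every budget equal to $R/(J^3N)$. Then $s_j/\varepsilon\le2J^3N$. Lemmas 1 and 2(a) give
$$\mathrm{Reg}^T\lesssim R+\sqrt\Lambda\sum_i|u_i|(s_0+\sigma_i)\lesssim\sqrt\Lambda\,R.$$

For the other classes, use the notation of Lemma 4, writing $\ell$ for the interval $\{\ell\}$. Let $L_0\ge\max\{4,\log_2J\}$ be a power of two. The numbers $\rho_{i,\ell}$ are nondecreasing in $\ell$. Let $\mathcal P_i$ consist of the initial interval on which $\rho_{i,\ell}<16^{L_0}$, followed by singletons. For $L\in\{L_0,2L_0,4L_0,\dots\}$, put
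$$E_{i,L}=\{\ell<J:16^L\le\rho_{i,\ell}<16^{2L}\},\qquad D_L=\sum_ib_i\sum_{\ell\in E_{i,L}}\sigma_{i,\ell}.$$
Lemmas 4 and 2(a) give
$$\mathrm{Reg}^T\lesssim\sqrt{L_0}\,R+\sum_L\sqrt L\,D_L.\tag{9}$$

Only values with $16^L\le N$ contribute. If $\ell\in E_{i,L}$, then $\alpha_\ell\le2f(16^Li)$ and $b_i\ge16^L\bar u_i$. Using $\sigma_{i,\ell}\le\alpha_\ell\sqrt T$ and summing a geometric series, we obtain
$$D_L\le4\sqrt T\sum_{i:\ b_i\ge16^L\bar u_i}b_if(16^Li).\tag{10}$$

*Class II.* Let $H=L/4$. Split the indices in (10) into ranges $16^{-H}n<i\le n$, where $n=1,16^H,16^{2H},\dots$. On such a range, $f(16^Li)\le f(16^Hn)$. Hence only ranges with $16^Hn\le N$ contribute, and there are at most $\Lambda/H$ of them. On each,
$$b_i\ge16^LJ^{-2}\bar u_i^{n,H}\ge8\cdot16^H\bar u_i^{n,H}.$$
Applying Lemma 3 to each range gives $\sqrt L\,D_L\lesssim R\Lambda/L$.

*Class III.* Let $H\ge1$ satisfy $16^{2H}\le N$, and put $w=\lfloor H^{-1}\log_{16}N\rfloor$, so that $wH\le\Lambda\le T$. For $1\le l\le w$, let $x^l$ equal $f(16^{lH})$ on the first $16^{lH}$ coordinates and zero elsewhere. Let $a$ be their root mean square.

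If $16^{2H}i\le N$, some $l\le w$ satisfies $16^Hi\le16^{lH}<16^{2H}i$. Thus $a_{16^Hi}\ge f(16^{2H}i)/\sqrt w$, and Lemma 2(c) yields
$$\|f^{[2H]}\|_Y\le\frac{5R\sqrt\Lambda}{H\sqrt T}.\tag{11}$$
By (10), $D_L\le4\sqrt T\|f^{[L]}\|_Y$. Hence $\sqrt L\,D_L\lesssim R(\Lambda/L)^{1/2}$.

*Class IV.* Since $X=Y$, we may apply Lemma 2(c) with $w=1$ and $H=L/2$ to $f^{[L/2]}/\|f^{[L/2]}\|_Y$. Together with (11), this gives
$$\|f^{[L]}\|_Y\lesssim\frac R{\sqrt{TL}}\|f^{[L/2]}\|_Y\lesssim\frac{R^2\sqrt\Lambda}{TL^{3/2}}.$$
Put $\tau_i=\sum_t|x_{t,i}|$. Then $\|\tau\|_Y=\|\tau\|_X\le T$ and $\sigma_{i,\ell}^2\le\alpha_\ell\tau_i$. A geometric series and the Cauchy–Schwarz inequality give
$$D_L\lesssim\sum_ib_i\sqrt{f(16^Li)\tau_i}\le\sqrt{T\|f^{[L]}\|_Y}.$$
Hence $\sqrt L\,D_L\lesssim R(\Lambda/L)^{1/4}$.

Summing over $L$ in (9), we have shown that
$$\mathrm{Reg}^T\lesssim R\big(\sqrt{L_0}+(\Lambda/L_0)^\nu\big),$$
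with $\nu=1,\frac12,\frac14$ in classes II, III, IV, respectively. Taking $L_0\asymp\Lambda^{2\nu/(1+2\nu)}$ gives the exponents $\nu/(1+2\nu)=\frac13,\frac14,\frac16$. ∎
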